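# An Elementary Proof of Rockafellar's Existence Theorem for Problems of Bolza

Claude

*Autonomous unpublished manuscript*

A short proof is given of Rockafellar's theorem that a Bolza functional has weakly compact level sets and attains its minimum. The hypotheses are the original ones. The Lagrangian is measurable, lower semicontinuous in state and velocity, and convex in velocity. The endpoint cost is lower semicontinuous. Both may take the value $+\infty$, and growth conditions are placed on the Hamiltonian and the endpoint cost.

Semicontinuity comes from applying Fatou's lemma to linear perturbations of the running costs along a given sequence of arcs. Coercivity comes from integrating one inequality. Neither step involves measurable selections, conjugates of integral functionals, Young measures, or the theorems of Mazur, Dunford–Pettis and Eberlein–Šmulian. Measurable projection and selection are used only in the separate passage to problems with control variables.

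## 1. Introduction

The subject of this paper is the problem $(P)$ of minimizing

$$\Phi(x)=\int_0^1 L(t,x(t),\dot x(t))\,dt+l(x(0),x(1))$$

over the space $\mathcal A$ of absolutely continuous arcs $x:[0,1]\to R^n$. The functions $L$ and $l$ take values in $R\cup\{+\infty\}$, so they can express constraints. We assume that $l$ and each $L(t,\cdot,\cdot)$ are lower semicontinuous. We also assume that $L$ is measurable for $\mathscr L\times\mathscr B$, the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in the other variables.

The cost is taken to be $+\infty$ if the endpoint term is infinite or the positive part of the integrand is not summable. We put $\dot x(t)=0$ where the derivative does not exist.

The main existence theorem of Rockafellar [1] is his Existence Theorem 2, which rests on his Semicontinuity Theorem. It says that the level sets of $\Phi$ are weakly compact if $L$ is convex in the velocity and a growth condition, descended from one of Olech [2], is satisfied. We prove both theorems in full in Sections 3 and 4. For completeness, Section 2 proves the reduction of control problems to $(P)$, on which these two theorems do not depend. Existence Theorem 3 of [1], which is only quoted there from an earlier paper, is not treated.

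There are two standard routes to such results. Both obtain weakly convergent velocities from the Dunford–Pettis criterion, and both need the Eberlein–Šmulian theorem to pass between sequences and weak compactness.

The first route is that of [1]; see also [3, Chapter 6]. It proves that the Hamiltonian is measurable and upper semicontinuous, and then moves a supremum through an integral by measurable selection.

The second is the shortest we know of, and is followed by Berkovitz [4], Ekeland and Temam [5, Chapter VIII] and Cesari [6]. It uses Mazur's theorem to form convex combinations of the velocities that converge almost everywhere. These combinations mix velocities belonging to different states, so a closure property, such as Cesari's property (Q), must then be verified.

Semicontinuity also follows from the more general theorems of Ioffe [7], Balder [8] and Giner [9]. Elementary treatments have been given by Roskovec and Soudský [10] for finite continuous integrands and by Soga [11] for smooth ones, but they do not cover the present hypotheses.

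Our proof keeps the given sequence $x_k\to x$ and works with the functions

$$g(t,p)=\liminf_{k\to\infty}\,\bigl[L(t,x_k(t),\dot x_k(t))+p\cdot(\dot x(t)-\dot x_k(t))\bigr].$$

As lower limits of sequences, they are automatically measurable in $t$. Fatou's lemma bounds their integrals from above, and the Bolzano–Weierstrass theorem, used at a fixed $t$, bounds their values from below. The Hamiltonian is never integrated, so its measurability is not needed. No convex combinations of velocities are formed. Weak compactness is deduced from compactness in the uniform norm, reversing the order in [1].

Besides basic Lebesgue theory, the proof of the main existence theorem uses only the Arzelà–Ascoli theorem and two facts about convex functions on $R^n$, recalled before Proposition 2.

The individual devices have precedents. Fatou's lemma is combined with a countable dense set of linear forms in closure theorems for differential inclusions [12, Section 3.1]. Cluster points at a fixed $t$ are familiar from Fatou's lemma in several dimensions [13], and they underlie the upper semicontinuity of the Hamiltonian in [1]. Reaching a supremum through finite maxima and partitions belongs to De Giorgi's method [14]. The equicontinuity estimate goes back to Tonelli and Nagumo [15]. The weight in Section 4 is an integrating factor, as in [1], used here in the manner of a Carathéodory verification function. Our contribution is the use of $g$ in place of the Hamiltonian under the integral sign, and the short complete argument that results.

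## 2. Reduction of the Control Problem

The control problem $(Q)$ of [1] asks for an arc $x\in\mathcal A$ and a measurable $u:[0,1]\to R^m$ minimizing

$$\Psi(x,u)=\int_0^1K(t,x(t),\dot x(t),u(t))\,dt+l(x(0),x(1)).$$

Here $K$ has values in $R\cup\{+\infty\}$, is $\mathscr L\times\mathscr B$-measurable, and is lower semicontinuous in $(x,v,u)$. In this section $L$ is defined by

$$L(t,x,v)=\inf_u K(t,x,v,u),$$

and the properties assumed of it in the introduction have to be proved.

The *inf-boundedness condition* requires that, for fixed $t$ and real $\alpha$, the inequality $K(t,x,v,u)\le\alpha$ confine $u$ to a bounded set whenever $(x,v)$ ranges over a bounded set.

As in [1], the reduction draws on the theory of measurable selections. We use the following classical result, in this section only.

**Proposition 1** [16, Theorems III.22 and III.23]. *If $G\subset[0,1]\times R^N$ is $\mathscr L\times\mathscr B$-measurable, then its projection $T$ on $[0,1]$ is Lebesgue measurable, and $G$ contains the graph of a Lebesgue measurable function $T\to R^N$.*

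**Equivalence Theorem.** *Under the inf-boundedness condition, the infimum defining $L$ is attained, and $L$ is lower semicontinuous in $(x,v)$ and $\mathscr L\times\mathscr B$-measurable. Moreover, $\Phi(x)=\min_u\Psi(x,u)$ for each $x\in\mathcal A$, the minimum being attained by a measurable $u$.*

*Proof.* Write $z=(x,v)$. The function $K(t,z,\cdot)$ has compact level sets, so it attains its infimum. If $z_k\to z$ and $L(t,z_k)\le\alpha$, choose $u_k$ with $K(t,z_k,u_k)\le\alpha$. The $u_k$ are bounded, and any cluster point $u$ satisfies $K(t,z,u)\le\alpha$. Thus $L(t,\cdot)$ is lower semicontinuous.

For each open ball $V\subset R^{2n}$ with rational center and radius, put

$$m_V(t)=\inf\{K(t,z,u)\mid z\in V,\ u\in R^m\}.$$

Each set $\{m_V<\beta\}$ is the projection of a measurable set, so $m_V$ is measurable. Lower semicontinuity gives

$$\{(t,z)\mid L(t,z)>\alpha\}=\bigcup_V\ \{t\mid m_V(t)>\alpha\}\times V,$$

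and hence $L$ is measurable.

Finally, fix $x\in\mathcal A$. Clearly $\Psi(x,u)\ge\Phi(x)$ for all $u$. The measurable set

$$\{(t,u)\mid K(t,x(t),\dot x(t),u)\le L(t,x(t),\dot x(t))\}$$

projects onto $[0,1]$, so Proposition 1 provides a control giving equality. ∎

## 3. Semicontinuity and Compactness

We return to an arbitrary pair $L,l$ as in the introduction. The *convexity condition* means that every $L(t,x,\cdot)$ is convex. The Hamiltonian is

$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

The *basic growth condition* means that, for each $p\in R^n$ and $r\ge0$, some finite summable function of $t$ majorizes $H(t,x,p)$ for all $|x|\le r$.

For $s\ge0$, let $P_s$ be the finite set of vectors $\pm s\sqrt n\,e_i$, where $e_1,\dots,e_n$ is the standard basis. We shall use two facts from [17, Theorems 10.1 and 12.2]: a finite convex function on $R^n$ is continuous, and a proper lower semicontinuous convex function on $R^n$ equals its biconjugate.

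**Proposition 2.** *Assume the basic growth condition. For every $s\ge0$,*

$$L(t,x,v)\ge s|v|-\max_{p\in P_s}H(t,x,p).\tag{1}$$

*Consequently, once $r$ is fixed, there are finite summable functions $\phi_s\ge0$ with*

$$L(t,x,v)\ge s|v|-\phi_s(t)\qquad\text{whenever }|x|\le r.\tag{2}$$

*If the convexity condition also holds, and $(p_i)$ is a dense sequence in $R^n$, then*

$$L(t,x,v)=\sup_i\{p_i\cdot v-H(t,x,p_i)\}.\tag{3}$$

*Proof.* Some coordinate of $v$ has absolute value at least $|v|/\sqrt n$, so some $p\in P_s$ satisfies $p\cdot v\ge s|v|$. This gives (1), and (2) follows because $P_s$ is finite.

If $L(t,x,\cdot)\equiv+\infty$, then $H(t,x,\cdot)\equiv-\infty$ and (3) is trivial. Otherwise $H(t,x,\cdot)$ is finite and convex, hence continuous, and (3) is the biconjugate formula. ∎

We use the norms

$$\|x\|_{\mathcal A}=|x(0)|+\int_0^1|\dot x|\,dt,\qquad \|x\|_{\mathscr C}=\max_t|x(t)|\le\|x\|_{\mathcal A}.$$

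The first identifies $\mathcal A$ with $R^n\times L^1([0,1];R^n)$. Weak convergence $x_k\to x$ in $\mathcal A$ therefore means that $x_k(0)\to x(0)$ and

$$\int_0^1q\cdot(\dot x_k-\dot x)\,dt\to0\quad\text{for every bounded measurable }q:[0,1]\to R^n.\tag{4}$$

**Semicontinuity Theorem.** *Assume the convexity condition and the basic growth condition. For any real $\alpha$ and $r$, the uniform topology and the weak topology of $\mathcal A$ agree on*

$$S=\{x\in\mathcal A\mid\Phi(x)\le\alpha,\ \|x\|_{\mathscr C}\le r\},$$

*and $S$ is compact in both. Moreover, $\Phi$ is lower semicontinuous for each of the two norms, and sequentially lower semicontinuous for the weak topology.*

The central step is the following.

**Proposition 3.** *Under the hypotheses of the theorem, let $x_k\to x$ uniformly and weakly in $\mathcal A$, and put $f_k(t)=L(t,x_k(t),\dot x_k(t))$. Then*

$$\int_0^1L(t,x(t),\dot x(t))\,dt\le\liminf_k\int_0^1f_k\,dt.$$

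*Proof.* Define functions measurable in $t$ by

$$g_k(t,p)=f_k(t)+p\cdot(\dot x(t)-\dot x_k(t)),\qquad g(t,p)=\liminf_kg_k(t,p).$$

By (2), with $r$ a bound for the norms $\|x_k\|_{\mathscr C}$,

$$g_k(t,p)\ge|\dot x_k(t)|-\phi_s(t)-s|\dot x(t)|\qquad\text{if }s\ge|p|+1.\tag{5}$$

We claim that

$$g(t,p)\ge p\cdot\dot x(t)-H(t,x(t),p).\tag{6}$$

Fix $t$ and $p$ with $g(t,p)<+\infty$, and take a subsequence along which $g_k(t,p)\to g(t,p)$. By (5), the vectors $\dot x_k(t)$ are bounded along it, so we may assume that they converge to some $w$. Lower semicontinuity of $L$ gives

$$g(t,p)\ge L(t,x(t),w)+p\cdot(\dot x(t)-w),$$

which implies (6). It does not matter how the subsequence and $w$ depend on $(t,p)$, since neither occurs in (6).

Let $(p_i)$ be dense in $R^n$, and put $G_N(t)=\max_{i\le N}g(t,p_i)$. For fixed $N$, let $q(t)$ be the first of $p_1,\dots,p_N$ attaining this maximum. Then $q$ is measurable and takes finitely many values. By (5), the functions $g_k(t,q(t))$ have a common summable minorant. Fatou's lemma and (4) give

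$$\int_0^1G_N\,dt\le\liminf_k\int_0^1g_k(t,q(t))\,dt=\liminf_k\int_0^1f_k\,dt.$$

The $G_N$ increase with $N$, and $G_1$ has a summable minorant. By (6) and (3), their limit is at least $L(t,x(t),\dot x(t))$. Monotone convergence finishes the proof. ∎

*Proof of the Semicontinuity Theorem.* Let $(x_k)$ be a sequence in $S$, and define $f_k$ as above. Being lower semicontinuous, $l$ is bounded below on bounded sets. Hence the nonnegative functions $f_k+\phi_0$ have integrals bounded by a constant $c$. From (2) we obtain, for every measurable $E$ and every $s>0$,

$$\int_E|\dot x_k|\,dt\le\frac cs+\frac1s\int_E\phi_s\,dt.$$

In particular, the $\dot x_k$ are bounded in $L^1$. Given $\varepsilon>0$, choose first $s$ large and then $\delta>0$ small to get

$$\int_E|\dot x_k|\,dt\le\varepsilon\qquad\text{for all }k,\text{ whenever }\operatorname{meas}E<\delta.\tag{7}$$

The $x_k$ are therefore equicontinuous. By the Arzelà–Ascoli theorem, a subsequence converges uniformly.

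Suppose now that a sequence $(x_k)$ in $S$ converges uniformly to a function $x$. For finitely many nonoverlapping intervals $[a_j,b_j]$ of total length less than $\delta$, (7) gives $\sum_j|x_k(b_j)-x_k(a_j)|\le\varepsilon$. This inequality passes to the limit, so $x\in\mathcal A$.

Uniform convergence gives $\int_E(\dot x_k-\dot x)\,dt\to0$ when $E$ is a finite union of intervals. Every measurable set differs from such a union by a set of arbitrarily small measure. By (7) and the summability of $\dot x$, the same limit therefore holds for all measurable $E$. Thus (4) holds for simple $q$, and it extends to bounded measurable $q$ by uniform approximation and the $L^1$ bound. So $x_k\to x$ weakly. Proposition 3 and the lower semicontinuity of $l$ now give $\Phi(x)\le\alpha$, and hence $x\in S$.

We have shown that $S$ is a compact metric space in the uniform norm, and that the identity map from this space to $S$ with the weak topology is continuous. The weak topology is Hausdorff, so this map is a homeomorphism. This proves the assertions about $S$.

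Finally, let $\Phi(x_k)\le\alpha$, and let $x_k\to x$ in either norm or weakly. The sequence converges pointwise and is bounded in $\|\cdot\|_{\mathscr C}$ (in the weak case, by the uniform boundedness principle). It therefore lies in one of the compact sets $S$, which must then contain $x$. Thus $\Phi(x)\le\alpha$. ∎

## 4. Existence of Optimal Arcs

When a uniform bound on the arcs is available, nothing further is needed.

**Existence Theorem 1.** *Assume the convexity condition and the basic growth condition. If $\inf\Phi<+\infty$, every uniformly bounded minimizing sequence has a subsequence converging uniformly and weakly in $\mathcal A$ to a minimizer of $\Phi$. In particular, $\Phi$ has a minimizer if, for some $r$, one has $L(t,x,v)=+\infty$ whenever $|x|>r$.*

*Proof.* A tail of the sequence lies in one of the sets $S$, so the Semicontinuity Theorem gives the first assertion. In the second, every arc of finite cost satisfies $\|x\|_{\mathscr C}\le r$. If there is no such arc, every arc is a minimizer. ∎

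The proviso $\inf\Phi<+\infty$ is tacit in [1]. Without it, every sequence would be minimizing.

The *stronger growth condition* of [1] supplies the uniform bound. It consists of the inequalities

$$H(t,x,p)\le\mu(t,p)+|x|\bigl(\sigma(t)+\rho(t)|p|\bigr),\qquad l(a,b)\ge l_0(a)+l_1(b).$$

Here $\sigma\ge0$, $\rho\ge0$ and each $\mu(\cdot,p)$ are finite and summable. The functions $l_0$ and $l_1$ are bounded below on bounded sets and satisfy

$$\lim_{|a|\to\infty}\frac{l_0(a)}{|a|}=+\infty,\qquad\liminf_{|b|\to\infty}\frac{l_1(b)}{|b|}>-\infty.$$

This condition implies the basic one.

**Proposition 4.** *Under the stronger growth condition there is a real constant $C$ such that*

$$\Phi(x)\ge\|x\|_{\mathcal A}-C\qquad\text{for all }x\in\mathcal A.$$

*Proof.* The assumptions on $l_0$ and $l_1$ provide an $\eta\ge0$ and, for each $s\ge0$, a real $\gamma_s$ such that

$$l(a,b)\ge s|a|-\eta|b|-\gamma_s.\tag{8}$$

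Put $\kappa=\sqrt n\,\rho$ and

$$\lambda(t)=(\eta+1)e^{\int_t^1\kappa}+\int_t^1\sigma(\tau)e^{\int_t^\tau\kappa}\,d\tau.$$

This is the absolutely continuous solution of

$$\dot\lambda=-\sigma-\kappa\lambda,\qquad\lambda(1)=\eta+1.$$

Fix $s=\lambda(0)$, so that $1\le\lambda(t)\le s$. Let $\theta(t)$ be the maximum of $\mu(t,p)$ over the finite set $P_s\cup\{0\}$. Then $\theta$ is summable. By (1), the inequality

$$L(t,x,v)+\theta(t)\ge\xi|v|-\bigl(\sigma(t)+\kappa(t)\xi\bigr)|x|$$

holds for $\xi=0$ and for $\xi=s$. Its right side is affine in $\xi$, so it also holds for $\xi=\lambda(t)$.

For $x\in\mathcal A$, the function $|x(\cdot)|$ is absolutely continuous, with derivative at most $|\dot x|$. Therefore, almost everywhere,

$$L(t,x,\dot x)+\theta\ \ge\ \lambda|\dot x|+\dot\lambda|x|\ \ge\ |\dot x|+\frac d{dt}\bigl[(\lambda-1)|x|\bigr].$$

Integration gives

$$\int_0^1L(t,x,\dot x)\,dt\ge\int_0^1|\dot x|\,dt+\eta|x(1)|-(s-1)|x(0)|-\int_0^1\theta\,dt.$$

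Adding (8) at $(a,b)=(x(0),x(1))$ proves the proposition, with $C=\gamma_s+\int_0^1\theta\,dt$. ∎

**Existence Theorem 2.** *Assume the convexity condition and the stronger growth condition. For each real $\alpha$, the set $\{x\in\mathcal A\mid\Phi(x)\le\alpha\}$ is compact both in the weak topology of $\mathcal A$ and in the uniform norm. The functional $\Phi$ has a minimizer in $\mathcal A$.*

*Proof.* By Proposition 4, this level set is the set $S$ of the Semicontinuity Theorem with $r=\alpha+C$. If $\Phi\equiv+\infty$, every arc is a minimizer. Otherwise the level sets with $\alpha>\inf\Phi$ are nested, nonempty and compact, and any point of their intersection is a minimizer. ∎

**Corollary.** *Let $K$ be as in Section 2 and satisfy the inf-boundedness condition. If the reduced problem satisfies the convexity condition and the stronger growth condition, then $\Psi$ attains its minimum.*

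*Proof.* Take a minimizer $x$ of $\Phi$. The Equivalence Theorem provides $u$ with $\Psi(x,u)=\Phi(x)=\inf\Psi$. ∎

*Remark.* Inequality (8) was used only for $s=\lambda(0)$. Existence Theorem 2 therefore remains true when its growth assumptions on $l$ are replaced by this single linear bound, for some $\eta\ge0$ and the corresponding $\lambda$.
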